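\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\be}{\mathbf e}
\newcommand{\DP}{\mathbb{DP}}
\newcommand{\ca}{\mathcal A}
\newcommand{\cb}{\mathcal B}
\newcommand{\cf}{\mathcal F}
\newcommand{\cl}{\mathcal L}
\newcommand{\cm}{\mathcal M}
\newcommand{\cs}{\mathcal S}
\newcommand{\cw}{\mathcal W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf No Spurious Valley Survives State Splitting: The Stable Topology of the Positive Doubly Stochastic Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

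\begin{abstract}
Riemannian methods for the positive doubly stochastic inverse eigenvalue problem reduce a residual $\|C-X\|_F$, where $C$ is positive doubly stochastic and $X$ has the prescribed spectrum. We study the sublevel sets of this residual. The nonzero spectrum is assumed to have the simple dominant eigenvalue $1$ and positive power sums, both of which are necessary for a solution. Splitting every state into $m$ equal copies appends zero eigenvalues and preserves the residual. We prove that, for each order and each $c>0$, a sufficiently fine splitting carries the entire set $\{\|C-X\|_F<c\}$ into a single path component of the sublevel set in the larger order, and that this component contains a solution. When $X$ has unit row and column sums, every compact family of pairs can be deformed continuously into solutions, after splitting, without exceeding the initial residuals. As a consequence, the limit of the solution sets under repeated splitting is weakly homotopy equivalent to a product of real and complex infinite Grassmannians. The equivalence sends a solution to its invariant subspaces. Examples show that splitting cannot be omitted, and that $m$ cannot be bounded in terms of the order alone.
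\end{abstract}

\section{Introduction}
An inverse eigenvalue problem asks for a matrix of a given type with a given spectrum. The problem for nonnegative matrices has a long history, which is surveyed in \cite{JMPP}. The present paper concerns the following version.

{\bf PDStIEP.} {\em For a self-conjugate list of $n$ complex numbers, find a matrix of order $n$ that has this list as its spectrum, has positive entries, and has all row and column sums equal to one.}

No criterion for solvability is known in general order. The picture changes when zeros may be appended to the list. Boyle and Handelman \cite{BH91} characterized the nonzero spectra of primitive matrices, and Laffey \cite{La12} gave an explicit realization when the power sums are positive. Chuysurichay \cite{Ch14} showed that every positive stochastic matrix has the nonzero spectrum of a positive doubly stochastic matrix. Thus the PDStIEP is solvable, with enough zeros appended, exactly when $1$ is a simple dominant member of the list and all power sums are positive.

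Numerical methods look for a point at which a set of structured matrices meets a set of isospectral matrices \cite{CG98,SW20,YB16,ZBJ18}. For the PDStIEP, Wang, Zhao and Bai \cite{WZB20} apply Riemannian Newton-CG methods to the equation $C-X=0$. Here $C$ is positive doubly stochastic and $X$ has the prescribed spectrum. Their global theory concerns stationary points of the residual, and they close by observing that the computed solution depends on the starting point. Two questions remain. Can a starting point lie in a valley of the residual that contains no solution? How are the different solutions related?

Little is known about either question. The closest work is the path method of Kim and Roush, presented in \cite{BKR13}. It turns paths of positive similar matrices into strong shift equivalences, and it constructs such paths for matrices with a single nonzero eigenvalue. The positive matrices in one similarity class form finitely many components \cite{Ch14}. These results do not concern the residual or the higher homotopy groups.

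In this paper, we answer both questions in the setting of Boyle and Handelman, where zeros may be appended. We append them by splitting each state into $m$ equal copies, which does not change the residual. Under the two necessary conditions above, we prove the following.
\begin{itemize}
\item For large $m$, all pairs $(C,X)$ of a given order with residual below $c$ are joined to one another, and to a solution, by paths with residual below $c$ (Theorem \ref{thm:valley}).
\item If $X$ has unit row and column sums, then for large $m$ such paths to solutions can be chosen continuously over any compact family of starting points. The residual never exceeds its initial value, so solutions remain solutions (Theorem \ref{thm:def}).
\item In the limit of repeated splitting, the solution set has the weak homotopy type of $\prod BO(d_\lambda)\times\prod BU(d_\lambda)$. The products run over the real eigenvalues other than $0$ and $1$ and over the conjugate pairs, and $d_\lambda$ is the multiplicity (Theorems \ref{thm:weak} and \ref{thm:inv}).
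\end{itemize}
The last result says that, in the limit, positivity places no topological restriction on families of solutions. The existence theorem quoted above is the special case of Theorem \ref{thm:def} in which the family is one point, and our proofs do not use it. The results describe the residual, and we do not claim that a particular iteration follows the paths.

The main idea is to shrink $X$ to zero inside a matrix of power series whose determinant is held fixed. The factor lost from the determinant is $\exp(-L)$, where $L$ has nonnegative coefficients. We restore it with $N$ copies of $\exp(-L/N)$, which violate nonnegativity by only $O(1/N)$ in total. Approximation by elementary polynomial matrices then gives finite matrices with exactly the right nonzero spectrum, and a rank-one shift absorbs the errors. Several ingredients have precedents. Polynomial matrices and elementary operations on them are used in \cite{BW04,KOR00}, and high roots of $\det(I-tA)$ are studied in \cite{LLS16}. The rank-one shift is due to Brauer \cite{Br52}. Splitting states in proportion to the stationary vector is the device of \cite{Ch14}.

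We use the following notation. The vector of all ones is $\be$, with its length given by the context, and $e_1$ is the first coordinate vector. We put $J_m=\be\be^T/m\in\R^{m\times m}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\|A\|_1$ is the sum of the moduli of all entries of $A$. Inequalities between matrices are entrywise. A real square matrix is {\em balanced} if its row and column sums all equal one, and $\DP_n$ is the set of positive balanced matrices of order $n$. We write $A\approx B$ if $A$ and $B$, possibly of different orders, have the same Jordan blocks at all nonzero eigenvalues.

Section \ref{sec:2} reformulates the problem and constructs the homotopy of power series. Section \ref{sec:3} states and proves the deformation theorems. Section \ref{sec:4} identifies the stable solution set through its invariant subspaces. Examples and concluding remarks follow in Sections \ref{sec:5} and \ref{sec:6}.

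\section{State splitting and an isospectral homotopy}\label{sec:2}

\subsection{Reformulation}
A self-conjugate list $\Lambda=(1,\lambda_2,\ldots,\lambda_d)$ of nonzero numbers is {\em admissible} if
\begin{equation}\label{adm}
|\lambda_j|<1\quad(2\le j\le d),\qquad 1+\sum_{j=2}^d\lambda_j^k>0\quad(k\ge1).
\end{equation}
The nonzero spectrum of a matrix in $\DP_n$ is admissible by the Perron--Frobenius theorem. For an admissible $\Lambda$ and $n\ge d$, let $\cm_n(\Lambda)$ be the set of real matrices of order $n$ with nonzero spectrum $\Lambda$. Put
\[
\ca_n(\Lambda)=\{X\in\cm_n(\Lambda)\mid X\mbox{ is balanced}\},\qquad \cs_n(\Lambda)=\cm_n(\Lambda)\cap\DP_n,
\]
and let $\ca_n$ be the union of the sets $\ca_n(\Lambda)$ over all admissible $\Lambda$. For $0<c\le\infty$, define the sublevel sets
\begin{align*}
\cl_n(c)&=\{(C,X)\in\DP_n\times\cm_n(\Lambda)\mid \|C-X\|_F<c\},\\
\cb_n(c)&=\{(C,X)\in\cl_n(c)\mid X\mbox{ is balanced}\}.
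\end{align*}
In \cite{WZB20}, the matrix $X$ is parametrized by its real Schur factors. We work with $X$ itself.

We identify a solution $C\in\cs_n(\Lambda)$ with the pair $(C,C)$. Adapting a term from \cite{VBB19}, we call a path component of $\cl_n(c)$ a {\em spurious valley} if it contains no solution.

The {\em $m$-fold splitting} of $X$ is $J_m\otimes X$, and pairs are split componentwise. We have
\[
J_m\otimes X\approx X,\qquad \|J_m\otimes X\|_F=\|X\|_F,\qquad J_{m'}\otimes J_m=J_{m'm}.
\]
Hence splitting embeds each of $\cs_n(\Lambda)$, $\ca_n(\Lambda)$, $\cb_n(c)$ and $\cl_n(c)$ as a closed subset of its counterpart in order $mn$. The subscript $\infty$ denotes the direct limit under splitting along the orders $n=j!$. Every compact subset of such a limit lies in a finite stage.

We shall use three standard facts.
\begin{description}
\item[(F1)] $YZ\approx ZY$ whenever both products are defined. A block triangular matrix with diagonal blocks $H,0,\ldots,0$ is $\approx H$.
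\item[(F2)] Suppose that $I-tM$ and $I-tM'$, bordered by identity blocks, are equivalent over $\R[t]$. Then $M\approx M'$, because their Smith forms agree.
\item[(F3)] Suppose that $M\be=\be$, that $1$ is a simple eigenvalue of $M$, and that $M$ has spectral radius $1$. Let $\overline M$ be the map induced on the quotient by $\R\be$. If $0<\rho<1$ and $g^T\be=1-\rho$, then $M$ is similar to $[1]\oplus\overline M$ and $\rho M+\be g^T$ is similar to $[1]\oplus\rho\overline M$ (see \cite{Br52}).
\end{description}

\subsection{Geometric properties}
A balanced matrix fixes $\be$ and preserves $\be^\perp$. So $\ca_n(\Lambda)$ is a copy of the set of operators on $\be^\perp$ with nonzero spectrum $(\lambda_2,\ldots,\lambda_d)$.

\begin{lemma}\label{lem:conn}
The set $\ca_n(\Lambda)$ deformation retracts onto its members that are diagonalizable over $\C$, and the retraction preserves all generalized eigenspaces. If $n>d$, then $\ca_n(\Lambda)$ is path connected.
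\end{lemma}
\begin{proof}
All members have the same characteristic polynomial. So the semisimple part of $X$ is $\chi(X)$ for one real polynomial $\chi$, and $\chi(1)=1$. The retraction is $\chi(X)+\tau(X-\chi(X))$, with $\tau$ decreasing from $1$ to $0$.

The diagonalizable members form one orbit of $GL(\be^\perp)$. If $n>d$, each of them has a nonzero kernel and hence commutes with an element of negative determinant. They therefore form one orbit of the identity component.
\end{proof}

Our constructions produce matrices whose states have unequal weights. Let $x\in\R^q$ be a positive unit vector. A matrix $Y$ of order $qn$ is {\em $x$-balanced} if $Y$ and $Y^T$ both fix $x\otimes\be$. The next lemma restores equal weights, continuously in $x$.

\begin{lemma}\label{lem:sharp}
Let $(x,Y)$ range over a compact set of pairs in which $x\in\R^q$ is a positive unit vector and $Y$ is a positive $x$-balanced matrix of order $qn$. Let $\varepsilon>0$. For all large $m$ there is a linear map $Z\mapsto Z^\sharp$ from $\R^{qn\times qn}$ to $\R^{mn\times mn}$, depending continuously on $x$, with the following properties.
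\begin{itemize}
\item[\rm(a)] $Z^\sharp\approx Z$ and $\|Z^\sharp\|_F\le(1+\varepsilon)\|Z\|_F$ for every $Z$.
\item[\rm(b)] $Z^\sharp$ is balanced whenever $Z$ is $x$-balanced, and $Y^\sharp\in\DP_{mn}$.
\item[\rm(c)] $(xx^T\otimes X)^\sharp=J_m\otimes X$ for every $X\in\R^{n\times n}$.
\end{itemize}
\end{lemma}
\begin{proof}
Divide $[0,1]$ into consecutive intervals $I_1,\ldots,I_q$ of lengths $x_1^2,\ldots,x_q^2$. Divide it also into consecutive cells $K_1,\ldots,K_m$ of length $1/m$. Define $\Phi\in\R^{m\times q}$ by
\[
\Phi_{ab}=\sqrt m\,|K_a\cap I_b|/x_b,
\]
and put $\Gamma=\Phi^T\Phi$. Then
\begin{equation}\label{phi}
\Phi x=\be/\sqrt m,\qquad \Phi^T\be=\sqrt m\,x,\qquad \Gamma x=x.
\end{equation}
At most two cells overlap $I_b$ without lying in it, and at most one cell overlaps two given intervals. Therefore
\[
1-\frac{2}{mx_b^2}\le\Gamma_{bb}\le1,\qquad 0\le\Gamma_{bb'}\le\frac1{mx_bx_{b'}}\quad(b\ne b').
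\]
So $\Gamma\to I$ uniformly as $m\to\infty$. Define
\[
Z^\sharp=(\Phi\otimes I_n)\,Z\,(\Gamma^{-1}\Phi^T\otimes I_n).
\]
Part (a) follows from (F1) and from $\|\Phi\|_2\|\Gamma^{-1}\Phi^T\|_2\to1$. Part (c) and the first claim in (b) follow from \eqref{phi}. Finally, $Y(\Gamma^{-1}\otimes I_n)$ is positive for large $m$, by compactness. Since $\Phi\ge0$ has no zero row, $Y^\sharp$ is positive.
\end{proof}

\subsection{A homotopy of matrix power series}\label{sec:23}
Fix a compact set $K\subset\DP_n\times\ca_n$ and write $J=J_n$. For $(C,X)\in K$ and $0<\rho<1$, put
\[
E=X-C,\qquad H=J+\rho^{-1}(X-J),\qquad B=J+\rho^{-2}(X-J).
\]
Define $H^+$ and $B^+$ by the same formulas with $C$ in place of $X$. Then $JE=EJ=0$, and
\[
X=\rho H+(1-\rho)J,\quad H=\rho B+(1-\rho)J,\quad H-H^+=\rho^{-1}E,\quad B-B^+=\rho^{-2}E.
\]
We fix $\rho$ so close to $1$ that, throughout $K$,
\begin{equation}\label{rho}
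B^+>0,\qquad B-J\mbox{ has spectral radius less than }1,\qquad \tr B^k>0\quad(k\ge1).
\end{equation}
To see that this is possible, let $\gamma\in(0,1)$ bound the spectral radius of $X-J$ on $K$. If $\rho^2\ge\sqrt\gamma$, then the second condition holds and $\tr B^k\ge1-(n-1)\gamma^{k/2}$. This bound is positive for all $k$ beyond a fixed index. The finitely many remaining conditions are open and hold at $\rho=1$.

Put $R=\rho^{-1/2}$, so that $1<R<1/\rho$. Let $\cw$ be the Banach algebra of real power series $f=\sum_{k\ge0} f_kt^k$ with
\[
\|f\|_R=\sum_{k\ge0}|f_k|R^k<\infty.
\]
The norm of a matrix over $\cw$ is the sum of the norms of its entries. For $0\le\theta\le1$ and an integer $N\ge1$, define
\[
h(t)=\frac{(1-\rho)t}{1-\rho t},\qquad
L(t)=\sum_{k\ge1}(1-\theta^k)\rho^k\tr(B^k)\frac{t^k}{k},\qquad \varphi(t)=1-\exp\Big(-\frac{L(t)}N\Big).
\]
By \eqref{rho}, $0<\tr B^k\le n$. So $L$ has nonnegative coefficients and is a continuous function of $(X,\theta)$ with values in $\cw$. Moreover,
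\begin{equation}\label{L}
\|L\|_R\le\ell_0:=-n\log(1-\rho R),\qquad \exp(-L)=\frac{\det(I-\rho tB)}{\det(I-\theta\rho tB)}.
\end{equation}

Let $(p,b,\theta)$ run along the broken line
\[
(0,0,1)\longrightarrow(1-\rho,0,1)\longrightarrow(1-\rho,1,1)\longrightarrow(1-\rho,1,0)
\]
as $s$ goes from $0$ to $1$. Define a matrix over $\cw$ of order $(N+2)n$ by
\begin{equation}\label{A}
A_s(t)=\begin{bmatrix}
\theta\rho tB+(1-\rho-p)tJ & (p+(1-\theta)\rho)tJ & 0\\
(1-b)(1-p)tJ & \big((1-b)pt+bh(t)\big)J & 0\\
0 & (1-\varphi(1))t\,\be\otimes J & \varphi(t)I_N\otimes J
\end{bmatrix}.
\end{equation}
Let $A_s^+(t)$ be obtained from \eqref{A} by replacing $B$ with $B^+$ and $\varphi$ with $L/N$. Both matrices depend continuously on $(C,X,s)$.

\begin{lemma}\label{lem:series}
Let $N\ge\ell_0$. Then the following statements hold.
\begin{itemize}
\item[\rm(a)] $A_s(0)=0$, $A_s(1)\be=\be$, and $\det(I-A_s(t))=\det(I-tH)$.
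\item[\rm(b)] $A_0(t)=tM_0$, where $M_0$ is block lower triangular with diagonal blocks $H,0,\ldots,0$.
\item[\rm(c)] $A_s^+(1)\be=\be$, and every $n\times n$ block of every coefficient of $A_s^+$ is a nonnegative multiple of a doubly stochastic matrix.
\item[\rm(d)] $\|A_s-A_s^+-\theta\rho^{-1}t\,e_1e_1^T\otimes E\|_R=O(1/N)$, uniformly on $K\times[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
The row sums and part (b) can be read off from \eqref{A}. So can part (c), since $0\le L(1)/N\le1$.

For the determinant, decompose $\R^n=\R\be\oplus\be^\perp$ and write $B=[1]\oplus B'$. Then $\det(I-tH)=(1-t)\det(I-\rho tB')$. The last $N$ diagonal blocks of $I-A_s$ contribute $(1-\varphi)^N=\exp(-L)$. The first two block rows and columns contribute $\det(I-\theta\rho tB')$ times
\begin{equation}\label{two}
\det\begin{bmatrix}
1-(\theta\rho+1-\rho-p)t & -(p+(1-\theta)\rho)t\\
-(1-b)(1-p)t & 1-(1-b)pt-bh(t)
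\end{bmatrix}.
\end{equation}
On the first two segments, $\theta=1$ and $L=0$. On the first segment, \eqref{two} equals $1-t$. On the second, it is affine in $b$ and equals $1-t$ at both ends. On the third, it equals $(1-\theta\rho t)(1-t)/(1-\rho t)$, and \eqref{L} gives
\[
\det(I-A_s)=\det(I-\theta\rho tB)\,\exp(-L)\,\frac{1-t}{1-\rho t}=(1-t)\det(I-\rho tB').
\]
This proves (a).

The matrix in (d) is supported in the last $N$ block rows. Its norm is at most
\[
Nn(1+R)\|\varphi-L/N\|_R\le Nn(1+R)\big(\exp(\ell_0/N)-1-\ell_0/N\big)=O(1/N).\qedhere
\]
\end{proof}

\section{Deformation analysis}\label{sec:3}
We begin with the main results. The first places no condition on the row and column sums of $X$.

\begin{theorem}\label{thm:valley}
Let $\Lambda$ be admissible, let $n\ge d$ and $c>0$, and suppose that $\cl_n(c)$ is nonempty. There is an integer $m_0$ such that, for every $m\ge m_0$, the $m$-fold splitting maps all of $\cl_n(c)$ into one path component of $\cl_{mn}(c)$. This component contains a solution.
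\end{theorem}

For balanced $X$, the paths can be chosen continuously, even when the spectrum varies.

\begin{theorem}\label{thm:def}
Let $K\subset\DP_n\times\ca_n$ be compact. For every sufficiently large $m$ there is a continuous map
\[
K\times[0,1]\to\DP_{mn}\times\ca_{mn},\qquad (C,X,s)\mapsto(C_s,X_s),
\]
such that $(C_0,X_0)=(J_m\otimes C,J_m\otimes X)$, $C_1=X_1$, and
\[
X_s\approx X,\qquad \|C_s-X_s\|_F\le\|C-X\|_F\qquad(0\le s\le1).
\]
In particular, if $C=X$, then $C_s=X_s$ for all $s$.
\end{theorem}

\begin{theorem}\label{thm:weak}
Let $\Lambda$ be admissible. The inclusions $\cs_\infty(\Lambda)\subset\cb_\infty(c)$, for $0<c\le\infty$, and $\cs_\infty(\Lambda)\subset\ca_\infty(\Lambda)$ are weak homotopy equivalences.
\end{theorem}

To prove these theorems, we must pass from power series to finite matrices without disturbing the spectrum. We start with an approximation lemma. The factorization near the identity that it uses is classical; see \cite[\S7]{Mi71}.

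\begin{lemma}\label{lem:approx}
Let $U_s(t)$ be a square matrix over $\cw$ that depends continuously on $s\in[0,1]$ and on a point of a compact metric space. Suppose that
\begin{equation}\label{U}
\det U_s=1,\qquad U_s(0)=I,\qquad U_0=I.
\end{equation}
Then $U_s$ can be approximated in $\|\cdot\|_R$, uniformly and arbitrarily well, by a continuous family $\widetilde U_s$ of polynomial matrices of bounded degree that also satisfies \eqref{U}.
\end{lemma}
\begin{proof}
Let $E_{ij}(f)$ be the identity matrix with $f$ inserted in position $(i,j)$, where $i\ne j$. Consider a matrix $V$ over $\cw$ that is close to $I$ and has determinant one. Gaussian elimination writes $V$ as a product of a lower unitriangular, a diagonal and an upper unitriangular matrix. The diagonal factor is a product of matrices $\diag(u,u^{-1})$ placed in consecutive positions, and
\[
\diag(u,u^{-1})=E_{12}(u)E_{21}(-u^{-1})E_{12}(u)E_{12}(-1)E_{21}(1)E_{12}(-1).
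\]
Hence $V$ is a product of a fixed number of factors $E_{ij}(f)$ in fixed positions. Each $f$ depends continuously on $V$, and is a real constant when $V=I$.

By uniform continuity, there is an integer $k$ such that all the matrices
\[
V_j=U_{js/k}\,U_{(j-1)s/k}^{-1},\qquad 1\le j\le k,
\]
are close enough to $I$. Factor each $V_j$ in the product $U_s=V_k\cdots V_1$, and truncate every $f$ at the same large degree. Truncation converges uniformly on compact subsets of $\cw$, so this gives the approximation. The truncated factors still have determinant one. Their constant terms are unchanged, so $\widetilde U_s(0)=I$. At $s=0$ the truncation changes nothing, so $\widetilde U_0=I$.
\end{proof}

The next lemma gives a path of finite matrices that starts at a splitting of $H$. Along it, the term containing $E$ disappears, and the remainder is nearly stochastic throughout.

\begin{lemma}\label{lem:finite}
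Let $K$ and $\rho$ be as in Section {\rm\ref{sec:23}}, and let $\eta>0$. There are an integer $q$, matrices $P,\Delta\in\R^{qn\times qn}$ and $W\in\R^{q\times q}$, and a probability vector $y\in\R^q$, all but $q$ depending continuously on a point of $K\times[0,1]$, with the following properties.
\begin{itemize}
\item[\rm(a)] The matrix $M=P+\Delta+\rho^{-1}W\otimes E$ satisfies $M\approx H$ and $M\be=\be$. Also $\|\Delta\|_1\le\eta$.
\item[\rm(b)] The $(a,b)$ block of $P$ is $\overline P_{ab}$ times a doubly stochastic matrix of order $n$, where $\overline P$ is a stochastic matrix of order $q$.
\item[\rm(c)] At time $0$, we have $P=J_q\otimes H^+$, $\Delta=0$, $W=J_q$ and $y=\be/q$. At time $1$, we have $W=0$.
\item[\rm(d)] At every time, one of the following holds:
\begin{itemize}
\item[\rm(i)] $W=\overline P=\be y^T$;
\item[\rm(ii)] $y=e_1$, $\overline P_{11}=1$, and $W=ze_1^T$ with $0\le z\le\be$;
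\item[\rm(iii)] $W=\theta e_1e_1^T$ with $0\le\theta\le1$.
\end{itemize}
\end{itemize}
\end{lemma}
\begin{proof}
The path has three parts. We construct the last part first.

Choose $N\ge\ell_0$ so that the norm in Lemma \ref{lem:series}(d) is at most $\eta/3$. Put $G_s=I-A_s(t)$, so that $G_0=I-tM_0$. The vector $\pi=e_1\otimes\be/n$ satisfies $\pi^TM_0=\pi^T$ and $\pi^T\be=1$. By \eqref{rho}, the spectral radius of $M_0-\be\pi^T$ is less than $\rho$. Therefore
\begin{equation}\label{ratio}
U_s:=G_sG_0^{-1}=G_s\big(I-t(M_0-\be\pi^T)\big)^{-1}+t\,\frac{G_s\be}{1-t}\,\pi^T.
\end{equation}
The first term is a continuous family over $\cw$, because $\rho R<1$. For the second term, note that $G_s(1)\be=0$. If $f\in\cw$ and $f(1)=0$, then the $k$th coefficient of $f/(1-t)$ is $-\sum_{j>k}f_j$. Hence
\[
\|f/(1-t)\|_R\le\|f\|_R/(R-1).
\]
So $U_s$ is a continuous family over $\cw$, and Lemma \ref{lem:series}(a) gives \eqref{U}.

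Choose $\widetilde U_s$ by Lemma \ref{lem:approx}, and define $\widetilde A_s$ by
\begin{equation}\label{exact}
I-\widetilde A_s(t)=\widetilde U_s(t)(I-tM_0).
\end{equation}
We take the approximation so close that $\|\widetilde A_s-A_s\|_R\le\eta/3$. The polynomial matrix $\widetilde A_s$ satisfies $\widetilde A_s(0)=0$, $\widetilde A_s(1)\be=\be$ and $\widetilde A_0=A_0$. Let $D\ge2$ bound its degree. Enlarge $D$ so that $R^{-D}\|A_s^+\|_R\le\eta/3$ on $K\times[0,1]$, and put $q=(N+2)D$.

Write $\widetilde A_s=\sum_k\widetilde A^{(k)}t^k$ and $A_s^+=\sum_kA^{(k)}t^k$. Define the block companion matrices
\[
M=\begin{bmatrix}\widetilde A^{(1)}&\cdots&\widetilde A^{(D-1)}&\widetilde A^{(D)}\\ I&&&0\\ &\ddots&&\vdots\\ &&I&0\end{bmatrix},\qquad
P=\begin{bmatrix}A^{(1)}&\cdots&A^{(D-1)}&\sum_{k\ge D}A^{(k)}\\ I&&&0\\ &\ddots&&\vdots\\ &&I&0\end{bmatrix}.
\]
Put $W=\theta e_1e_1^T$, $y=e_1$ and $\Delta=M-P-\rho^{-1}W\otimes E$. The three bounds of $\eta/3$ give $\|\Delta\|_1\le\eta$. Lemma \ref{lem:series}(c) gives (b), and $M\be=\be$ is clear.

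Block row and column operations reduce $I-tM$ to $(I-\widetilde A_s)\oplus I$. By \eqref{exact}, this is equivalent over $\R[t]$ to $(I-tM_0)\oplus I$. Hence $M\approx M_0\approx H$ by (F2) and (F1). This part of the path satisfies (iii) and ends with $W=0$. At its start, $\Delta=0$, $W=e_1e_1^T$, and $M$ is block lower triangular with diagonal blocks $H,0,\ldots,0$.

In the first two parts we take $\Delta=0$. In the first part, $y$ moves linearly from $\be/q$ to $e_1$, and
\[
P=\be y^T\otimes H^+,\qquad W=\be y^T.
\]
Then $M=\be y^T\otimes H\approx H$, and (i) holds.

In the second part, $y=e_1$, and $(P,W)$ moves linearly from $(\be e_1^T\otimes H^+,\be e_1^T)$ to its value at the start of the last part. The matrix $M$ remains block lower triangular with diagonal blocks $H,0,\ldots,0$. So $M\approx H$, and (ii) holds. Properties (b) and $M\be=\be$ are preserved by convex combinations.
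\end{proof}

We can now prove Theorem \ref{thm:def}.

\begin{proof}[Proof of Theorem \ref{thm:def}]
Choose $\kappa\in(0,1)$ so that $C+\kappa(X-C)$ is positive throughout $K$. Moving $C$ linearly to this matrix reduces the residual by the factor $1-\kappa$. We do this first, and rename the resulting compact family $K$. It now suffices to construct the homotopy with the weaker bound
\begin{equation}\label{weaker}
\|C_s-X_s\|_F\le(1-\kappa)^{-1}\|E\|_F.
\end{equation}

Choose $\rho$ as in Section \ref{sec:23}, and put $\beta=2n/(1-\rho)$. Apply Lemma \ref{lem:finite} with $\eta=\kappa/(2\beta)$. Since $M\be=P\be=\be$ and $E\be=0$, we have $\Delta\be=0$.

For $1\le b\le q$, let $r_b$ be the sum of the moduli of the entries in block column $b$ of $\Delta$. Define
\[
w=(1-\kappa)y+(\kappa-\beta\|\Delta\|_1)\frac{\be}{q}+\beta r,\qquad \nu^T=(1-\rho)w^T(I-\rho\overline P)^{-1}.
\]
Both $w$ and $\nu$ are positive probability vectors, and
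\begin{equation}\label{nu}
w\ge(1-\kappa)y,\qquad w>\beta r,\qquad \nu^T=(1-\rho)w^T+\rho\nu^T\overline P.
\end{equation}
Put $\mu=\nu\otimes\be/n$ and $\omega=w\otimes\be/n$. The blocks of $P$ have constant column sums, so \eqref{nu} gives
\[
\mu^T=(1-\rho)\omega^T+\rho\mu^TP.
\]
Now define
\[
g^T=(1-\rho)\omega^T-\rho\mu^T\Delta,\qquad \widehat C=\rho(P+\Delta)+\be g^T,\qquad \widehat X=\rho M+\be g^T.
\]
Then $g^T\be=1-\rho$ and $\widehat X-\widehat C=W\otimes E$. Both matrices fix $\be$ on the right and $\mu^T$ on the left.

Every entry of $\widehat C$ in block column $b$ is at least $(1-\rho)w_b/n-2r_b$, which is positive by \eqref{nu}. Since $M\approx H$, fact (F3) gives
\[
\widehat X\approx\rho H+(1-\rho)J=X.
\]

Next, we check that
\begin{equation}\label{hs}
\sum_{a,b}\frac{\nu_a}{\nu_b}W_{ab}^2\le\frac1{1-\kappa}.
\end{equation}
In case (i), $\nu=(1-\rho)w+\rho y\ge(1-\kappa)y$, and the sum equals $\sum_by_b^2/\nu_b$. In case (ii), \eqref{nu} gives $\nu_1\ge(1-\rho)w_1+\rho\nu_1$. Thus $\nu_1\ge w_1\ge1-\kappa$, and the sum is at most $1/\nu_1$. In case (iii), the sum equals $\theta^2$. So \eqref{hs} holds in all cases.

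Put $x_b=\sqrt{\nu_b}$ and $\Sigma=\diag(x)\otimes I_n$. The matrices
\[
Y=\Sigma\widehat C\Sigma^{-1},\qquad Y'=\Sigma\widehat X\Sigma^{-1}
\]
are $x$-balanced, and $Y$ is positive. By \eqref{hs},
\[
\|Y-Y'\|_F\le(1-\kappa)^{-1/2}\|E\|_F.
\]
Apply Lemma \ref{lem:sharp} with $1+\varepsilon=(1-\kappa)^{-1/2}$, and set $(C_s,X_s)=(Y^\sharp,(Y')^\sharp)$. For all large $m$, this is a continuous family in $\DP_{mn}\times\ca_{mn}$ that satisfies $X_s\approx X$ and \eqref{weaker}.

At time $0$ we have $w=\nu=\be/q$, so $Y=J_q\otimes C$ and $Y'=J_q\otimes X$. Lemma \ref{lem:sharp}(c) then gives the required initial value. At time $1$ we have $W=0$, and hence $C_1=X_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Consider a map from a closed ball of dimension $k\ge0$ into $\cb_\infty(c)$ that sends the boundary into $\cs_\infty(\Lambda)$. Its image is a compact subset $K$ of some $\cb_n(c)$. Apply Theorem \ref{thm:def} with a large $m$ for which $mn$ is a factorial. The homotopy stays in $\cb_{mn}(c)$, keeps the boundary in $\cs_{mn}(\Lambda)$, and ends with the whole ball in $\cs_{mn}(\Lambda)$. So the inclusion meets every path component and all its relative homotopy groups are trivial. It is therefore a weak equivalence \cite[\S4.1]{Ha02}.

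For the last claim, note that $\cb_n(\infty)=\DP_n\times\ca_n(\Lambda)$. Since $\DP_n$ is convex, the projection onto $\ca_n(\Lambda)$ is a homotopy equivalence. It commutes with splitting.
\end{proof}

It remains to treat matrices $X$ that are not balanced. We attach a long nilpotent chain, for which $1$ is an approximate eigenvalue. Rotating the eigenvector of $X$ for the eigenvalue $1$ into this chain then costs very little.

\begin{lemma}\label{lem:bal}
Let $(C,X)\in\cl_n(c)$. For all large $m$, its $m$-fold splitting is joined by a path in $\cl_{mn}(c)$ to a point of $\cb_{mn}(c)$.
\end{lemma}
\begin{proof}
Let $0<\delta<1/2$ and $\ell=\lceil\delta^{-2}\rceil$. Let $S$ be the nilpotent Jordan block of order $\ell$. The constants implied by $O(\cdot)$ below depend only on $C$ and $X$. For $0\le\psi\le\pi/2$ and $0\le\alpha\le1$, put
\[
x(\psi)=\begin{bmatrix}\cos\psi\\ \ell^{-1/2}\sin\psi\;\be\end{bmatrix}\in\R^{\ell+1},\qquad z(\psi)=x(\psi)\otimes\frac{\be}{\sqrt n},
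\]
\[
Z_\alpha=C\oplus(\alpha S\otimes J_n),\qquad Y'_\alpha=X\oplus\big((1-\delta)\alpha S\otimes J_n\big).
\]
We construct a path of triples $(x,Y,Y')$ in three parts. Along it, $x$ is a positive unit vector, $Y$ is positive and $x$-balanced, $Y'\approx X$, and
\begin{equation}\label{near}
\|Y-Y'\|_F\le\|C-X\|_F+O(\delta).
\end{equation}

For the middle part, let $(\alpha,\psi)$ follow the broken line
\[
(0,\delta)\longrightarrow(1,\delta)\longrightarrow(1,\pi/2-\delta),
\]
and write $z=z(\psi)$. The vectors $z-Z_\alpha z$ and $z-Z_\alpha^Tz$ are nonnegative. Their lengths are at most $\sin\delta$ on the first segment and at most $\ell^{-1/2}$ on the second. Consequently,
\[
f=z-(1-\delta)Z_\alpha z,\qquad g=z-(1-\delta)Z_\alpha^Tz
\]
are positive vectors of length at most $2\delta$, with $z^Tf=z^Tg\ge\delta$. The matrix
\[
Y_{\alpha,\psi}=(1-\delta)Z_\alpha+\frac{fg^T}{z^Tf}
\]
is therefore positive and $x(\psi)$-balanced. Its last term has Frobenius norm at most $4\delta$. So the triples $(x(\psi),Y_{\alpha,\psi},Y'_\alpha)$ satisfy \eqref{near}.

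In the first part, keep $x=x(\delta)$. Move $Y$ linearly from $xx^T\otimes C$ to $Y_{0,\delta}$. At the same time, let $Y'=x(\psi)x(\psi)^T\otimes X$, with $\psi$ decreasing from $\delta$ to $0$. The two matrices remain within $O(\delta)$ of $C\oplus0$ and $X\oplus0$, respectively. So \eqref{near} holds.

In the last part, keep $x=x(\pi/2-\delta)$ and $Y$ fixed, and conjugate $Y'_1$. Take $u,v$ with $Xu=u$, $v^TX=v^T$ and $v^Tu=1$, and extend them by zeros. Put
\[
F=[\,u,\ z(\pi/2)\,],\qquad G=[\,v,\ z(\pi/2)\,].
\]
Then $G^TF=I_2$. Both $Y'_1F-F$ and $G^TY'_1-G^T$ have Frobenius norm at most $2\delta$. Let $O_\phi$ be the plane rotation through the angle $\phi$, and put
\[
\Omega_\phi=I+F(O_\phi-I_2)G^T.
\]
Then $\Omega_\phi^{-1}=\Omega_{-\phi}$ and $\|\Omega_\phi\|_2=O(1)$. Moreover,
\[
\Omega_\phi Y'_1-Y'_1\Omega_\phi=F(O_\phi-I_2)(G^TY'_1-G^T)-(Y'_1F-F)(O_\phi-I_2)G^T.
\]
Hence $\Omega_\phi Y'_1\Omega_\phi^{-1}$ stays within $O(\delta)$ of $Y'_1$ in Frobenius norm as $\phi$ goes from $0$ to $\pi/2$. At $\phi=\pi/2$, this matrix and its transpose both fix $z(\pi/2)$, and its spectral norm is $O(1)$.

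Finally, conjugate by orthogonal rotations in the plane of $z(0)$ and $z(\pi/2)$, turning $z(\pi/2)$ through the angle $\delta$ into $z(\pi/2-\delta)$. This changes the matrix by a further $O(\delta)$ and makes it $x$-balanced.

Choose $\delta$ so that the right side of \eqref{near} is less than $c$. Lemma \ref{lem:sharp}, with $\varepsilon$ small, turns the path of triples into the required path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valley}]
The set $\cl_n(c)$ is semialgebraic, so it has finitely many path components \cite{BCR98}. Choose one point in each. By Lemma \ref{lem:bal} and Theorem \ref{thm:def}, a common splitting joins each chosen point to a solution within the sublevel set.

By Lemma \ref{lem:conn} and Theorem \ref{thm:weak}, the space $\cs_\infty(\Lambda)$ is path connected. A further splitting therefore joins these solutions to one another. So, for some $q$, there is a single path in $\cl_{qn}(c)$ that passes through a solution and through the $q$-fold splittings of all the chosen points.

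The maximum of the residual on this path is less than $c$. Apply Lemma \ref{lem:sharp} with $x=\be/\sqrt q$ and $\varepsilon$ small. For every large $m$, we obtain a path in $\cl_{mn}(c)$ through a solution and through the $m$-fold splittings of the chosen points. Since splitting is continuous, the whole image of $\cl_n(c)$ lies in the component of this path.
\end{proof}

\section{Invariant subspaces}\label{sec:4}
The invariant subspaces of a solution are computed from its real Schur form in \cite[Section 4]{WZB20}. We now show that they carry all the stable topology of the solution set.

Let $\Lambda'$ be the set of distinct members $\lambda\ne1$ of $\Lambda$ with $\operatorname{Im}\lambda\ge0$, and let $d_\lambda$ be the multiplicity of $\lambda$. Put $\mathbb K_\lambda=\R$ if $\lambda$ is real, and $\mathbb K_\lambda=\C$ otherwise. The subspaces
\[
V_\lambda(X)=\ker(X-\lambda I)^{d_\lambda}\subset\mathbb K_\lambda^n
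\]
define a continuous map into a product of Grassmannians,
\[
V:\ca_n(\Lambda)\to\prod_{\lambda\in\Lambda'}\operatorname{Gr}_{d_\lambda}(\mathbb K_\lambda^n).
\]
Since $V_\lambda(J_m\otimes X)=\be\otimes V_\lambda(X)$, this map passes to the direct limits. The limits of the Grassmannians are the classifying spaces $BO(d_\lambda)$ and $BU(d_\lambda)$ of real and complex vector bundles \cite{MS74}.

\begin{theorem}\label{thm:inv}
For every admissible $\Lambda$, the map
\[
V:\cs_\infty(\Lambda)\longrightarrow\prod_{\lambda\in\Lambda'\cap\R}BO(d_\lambda)\ \times\prod_{\lambda\in\Lambda'\setminus\R}BU(d_\lambda)
\]
is a weak homotopy equivalence. In particular, $\cs_\infty(\Lambda)$ is path connected, and its fundamental group is $(\mathbb Z/2)^r$ with $r=|\Lambda'\cap\R|$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:weak}, we may replace $\cs_\infty(\Lambda)$ with $\ca_\infty(\Lambda)$. It suffices to show that $V$ induces an isomorphism on $\pi_k$ in order $n$ whenever $k\le n-d-1$. By Lemma \ref{lem:conn}, we may restrict $V$ to the set $\ca_n^0$ of diagonalizable members.

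Fix a real semisimple matrix $T$ with spectrum $(\lambda_2,\ldots,\lambda_d)$. Its centralizer in $GL_{d-1}(\R)$ is
\[
Z=\prod_{\lambda\in\Lambda'}GL_{d_\lambda}(\mathbb K_\lambda).
\]
Let $\cf$ be the set of pairs $(F,G)$ of real $n\times(d-1)$ matrices with columns in $\be^\perp$ and $G^TF=I$. The group $Z$ acts on $\cf$ by $(F,G)\cdot z=(Fz,Gz^{-T})$. The map
\[
\cf\to\ca_n^0,\qquad (F,G)\mapsto J_n+FTG^T,
\]
is a principal $Z$-bundle. Indeed, $GL(\be^\perp)$ acts transitively on both spaces, with stabilizers $GL_{n-d}(\R)$ and $Z\times GL_{n-d}(\R)$.

Forgetting $G$ makes $\cf$ an affine bundle over the space of $(d-1)$-frames in $\be^\perp$. Hence $\cf$ is $(n-d-1)$-connected.

Let $\cf'$ be the product, over $\lambda\in\Lambda'$, of the spaces of $d_\lambda$-frames in $\mathbb K_\lambda^n$. It is a principal $Z$-bundle over the product of Grassmannians, and it too is $(n-d-1)$-connected. Applying $F$ to fixed bases of the eigenspaces of $T$ gives a $Z$-equivariant map $\cf\to\cf'$ that covers $V$.

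Both base spaces are connected. For $1\le k\le n-d-1$, the exact homotopy sequences identify their $k$th homotopy groups with $\pi_{k-1}(Z)$, compatibly with $V$. This proves the equivalence. The last assertion holds because $\pi_1BO(j)=\mathbb Z/2$ and $\pi_1BU(j)=0$ for $j\ge1$.
\end{proof}

A weak equivalence induces a bijection on homotopy classes of maps from a finite complex. So Theorem \ref{thm:inv} classifies families of solutions.

\begin{corollary}\label{cor:bundles}
Let $\Lambda$ be admissible and let $Y$ be a finite CW complex.
\begin{itemize}
\item[\rm(a)] For each $\lambda\in\Lambda'$, choose a $\mathbb K_\lambda$-vector bundle of rank $d_\lambda$ over $Y$. For some $n$, these bundles are isomorphic to the bundles $V_\lambda$ of a continuous family $Y\to\cs_n(\Lambda)$.
\item[\rm(b)] Two continuous families $Y\to\cs_n(\Lambda)$ become homotopic through solutions, after some splitting, if and only if their bundles $V_\lambda$ are isomorphic for every $\lambda\in\Lambda'$.
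\end{itemize}
\end{corollary}

If $d\ge2$, part (a) can be applied to a nontrivial bundle over a circle or a $2$-sphere. Thus there are orders in which bases of the invariant subspaces cannot be chosen continuously over the solution set.

\section{Examples}\label{sec:5}
The first two examples show why the theorems involve splitting.

\begin{example}
Let $\Lambda=(1,r,-r)$ with $0<r<1$. Each of the three transposition matrices $\Pi$ of order $3$ gives a solution $r\Pi+(1-r)J_3$. These solutions are conjugate under rotations of $\be^\perp$, so they lie in one component of $\ca_3(\Lambda)$.

Now let $r\to1$ and $c\to0$. Any limit of matrices $C$ with $(C,X)\in\cl_3(c)$ is doubly stochastic and has spectrum $(1,1,-1)$. Its determinant has modulus one, so Hadamard's inequality shows that it is a permutation matrix, and hence a transposition. Thus, for $r$ near $1$ and $c$ small, every such $C$ is within distance $1$ of a transposition.

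Distinct transpositions are at distance $\sqrt6$. The three solutions therefore lie in different components of $\cl_3(c)$. By Theorem \ref{thm:weak} and Lemma \ref{lem:conn}, a splitting joins them by paths on which the residual is zero.
\end{example}

\begin{example}
The following family is standard; see \cite{BS20}. For $0<\varepsilon<1$, the list
\[
\Lambda=\Big(1,\ \mathrm i\sqrt{(1-\varepsilon)/2},\ -\mathrm i\sqrt{(1-\varepsilon)/2}\Big)
\]
is admissible, and its first two power sums are $1$ and $\varepsilon$. A nonnegative matrix $C$ of order $k$ satisfies $(\tr C)^2\le k\tr C^2$. So every solution has order at least $1/\varepsilon$.

If $\varepsilon<1/3$, every component of $\cl_3(c)$ is therefore a spurious valley. Theorem \ref{thm:valley} applies, but only with $m_0\ge1/(3\varepsilon)$. Hence $m_0$ cannot be bounded in terms of $n$ alone.
\end{example}

\begin{example}
The digraph application in \cite{WZB20} has nonzero spectrum $(1,\lambda,\overline\lambda)$, where $\lambda$ is approximately $-0.0856+0.3336\,\mathrm i$. The two algorithms of that paper return different weighted digraphs. By Theorem \ref{thm:inv}, the stable solution set is weakly equivalent to $BU(1)=\C P^\infty$.

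Once each vertex has been split into enough copies, any two solutions are joined by a path of solutions, and any loop of solutions contracts. A $2$-sphere of solutions has exactly one stable invariant, the Chern number of its bundle of $\lambda$-eigenlines.
\end{example}

\section{Concluding remarks}\label{sec:6}
For admissible spectra, we have shown that every spurious valley of the residual merges with a component containing a solution after sufficiently fine state splitting. The differences between families of solutions that survive all splittings are exactly the isomorphism classes of their bundles of invariant subspaces.

These are stable statements. The model of order $mn$ may have valleys of its own that do not come from order $n$. We have also given no explicit upper bound for $m$. It would be useful to find such a bound, and to know whether a local method can find the paths. Finally, our deformation may increase the rank of $X$. It therefore leaves open the low-rank problem raised in \cite{WZB20}.

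\begin{thebibliography}{99}
\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, {\em Real Algebraic Geometry}, Springer, Berlin, 1998.
\bibitem{BH91} M. Boyle and D. Handelman, The spectra of nonnegative matrices via symbolic dynamics, {\em Ann. of Math.} 133 (1991), 249--316.
\bibitem{BKR13} M. Boyle, K. H. Kim and F. W. Roush, Path methods for strong shift equivalence of positive matrices, {\em Acta Appl. Math.} 126 (2013), 65--115.
\bibitem{BS20} M. Boyle and S. Schmieding, Symbolic dynamics and the stable algebra of matrices, arXiv:2006.01051.
\bibitem{BW04} M. Boyle and J. B. Wagoner, Positive algebraic K-theory and shifts of finite type, in {\em Modern Dynamical Systems and Applications}, Cambridge University Press, 2004, 45--66.
\bibitem{Br52} A. Brauer, Limits for the characteristic roots of a matrix IV, {\em Duke Math. J.} 19 (1952), 75--91.
\bibitem{CG98} M. T. Chu and Q. Guo, A numerical method for the inverse stochastic spectrum problem, {\em SIAM J. Matrix Anal. Appl.} 19 (1998), 1027--1039.
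\bibitem{Ch14} S. Chuysurichay, Strong shift equivalence and positive doubly stochastic matrices, arXiv:1407.2485.
\bibitem{Ha02} A. Hatcher, {\em Algebraic Topology}, Cambridge University Press, 2002.
\bibitem{JMPP} C. R. Johnson, C. Mariju\'an, P. Paparella and M. Pisonero, The NIEP, arXiv:1703.10992.
\bibitem{KOR00} K. H. Kim, N. S. Ormes and F. W. Roush, The spectra of nonnegative integer matrices via formal power series, {\em J. Amer. Math. Soc.} 13 (2000), 773--806.
\bibitem{La12} T. J. Laffey, A constructive version of the Boyle--Handelman theorem on the spectra of nonnegative matrices, arXiv:1005.0929.
\bibitem{LLS16} T. J. Laffey, R. Loewy and H. \v Smigoc, Power series with positive coefficients arising from the characteristic polynomials of positive matrices, {\em Math. Ann.} 364 (2016), 687--707.
\bibitem{Mi71} J. Milnor, {\em Introduction to Algebraic K-Theory}, Princeton University Press, 1971.
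\bibitem{MS74} J. Milnor and J. Stasheff, {\em Characteristic Classes}, Princeton University Press, 1974.
\bibitem{SW20} G. Steidl and M. Winkler, A new constrained optimization model for solving the nonsymmetric stochastic inverse eigenvalue problem, arXiv:2004.07330.
\bibitem{VBB19} L. Venturi, A. S. Bandeira and J. Bruna, Spurious valleys in one-hidden-layer neural network optimization landscapes, {\em J. Mach. Learn. Res.} 20 (2019), paper 133.
\bibitem{WZB20} Y. Wang, Z. Zhao and Z.-J. Bai, Riemannian Newton-CG methods for constructing a positive doubly stochastic matrix from spectral data, arXiv:2006.13439.
\bibitem{YB16} T.-T. Yao, Z.-J. Bai, Z. Zhao and W.-K. Ching, A Riemannian Fletcher--Reeves conjugate gradient method for doubly stochastic inverse eigenvalue problems, {\em SIAM J. Matrix Anal. Appl.} 37 (2016), 215--234.
\bibitem{ZBJ18} Z. Zhao, Z.-J. Bai and X.-Q. Jin, A Riemannian inexact Newton-CG method for constructing a nonnegative matrix with prescribed realizable spectrum, {\em Numer. Math.} 140 (2018), 827--855.
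\end{thebibliography}

\end{document}
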